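# An Elementary Convergence Proof for the EM Algorithm in Unicast Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss rates of the links inside a network can be estimated from single packets and packet pairs observed at its edge. Nowak and Coates gave an EM algorithm for this problem. Using Wu's general convergence theorem, they showed that it approaches the set of global maxima of the likelihood if all stationary points are interior. This paper gives a short, self-contained proof from Jensen's inequality, a tangent-line bound and compactness. The hypothesis on stationary points is not needed: for every data set and every starting point in the open unit cube, the iterates approach the set of global maxima. When packet pairs are modeled as perfectly correlated, the iterates converge to a unique maximum if every type of measurement records both a receipt and a loss, or if no maximum lies on the boundary.

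## I. INTRODUCTION

### A. Background and Motivation

In unicast loss tomography, the probability that a packet reaches its receiver is a product of unknown link success probabilities. Nowak and Coates [10] estimate these factors with an Expectation-Maximization (EM) algorithm whose hidden data are the places at which packets were dropped. Their main result [10, Theorem 1] has two parts. The log-likelihood is concave in the logarithms of the success probabilities. If all stationary points lie in the interior of the parameter cube, the algorithm converges to the set of global maxima.

The first part is a short calculation. The second is delegated to the theorem of Wu [12], which rests in turn on Zangwill's theory of closed point-to-set maps [14]. That route also forces the hypothesis on stationary points. As Section IV-B shows, in any tree with an internal vertex the full model has a stationary point on the boundary whenever it has one in the interior.

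We prove the theorem directly, for all data and all starting points in the open cube, without that hypothesis. The idea is that an EM step moves each coordinate in the direction of the corresponding partial derivative, and raises the log-likelihood by at least a weighted square of the step. Hence the derivative vanishes in every interior coordinate of a cluster point, and concavity makes each interior cluster point a global maximum. One more observation handles the boundary: the gradient takes at most one value at the cluster points on each open face of the cube, so it must converge.

The proof uses no general convergence theorem, no continuity of the EM objective or update map, and no explicit formula for the E-step. Nothing is assumed from [10] except the model and the algorithm.

### B. Related Work

The model comes from [2, 10], and our concavity calculation is the one in [10]. Later work on loss tomography under other probing designs includes [4, 13]. We know of no other proof of the theorem of [10].

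The use of Jensen's inequality for ascent, and the relation between expected counts and the gradient (Fisher's identity), are standard in EM theory [3]. Bounding the gain by a divergence between successive iterates is also known; see Kunstner, Kumar and Schmidt [6]. Chrétien and Hero [1] study boundary cluster points of general EM algorithms through proximal point methods, under structural assumptions on the divergence. We do not need that framework.

Our treatment of the boundary is closest to that of Lange and Carson [7] in medical tomography; see also [8]. There, strict concavity permits one cluster point per face, small steps force convergence, and the sign of the update gives optimality. Strict concavity fails here, so we count gradients instead of points. Mangasarian [9] showed that a smooth concave function has the same gradient at all its maximizers over a convex set, and related arguments occur in the analysis of affine-scaling methods [5, 11]. Our contribution is to combine these ideas into a short and complete proof for this model.

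### C. Organization

Section II describes the measurements, and Section III defines the likelihood and the algorithm. Section IV proves convergence and examines the set of maxima. Section V concludes. The Appendix treats data in which some parameter is involved only in lost packets.

## II. LOSS MODEL AND MEASUREMENTS

### A. Packets and Packet Pairs

The network is a tree with $L$ edges. The sender is the root, the receivers are the leaves, and every other vertex is a branching point. Edge $i$ enters vertex $i$ and carries two parameters. A single packet crosses it with probability $p_{i,1}$. The first packet of a back-to-back pair crosses it with probability $p_{i,2}$, given that the second does.

A single packet sent to receiver $a$ arrives with probability $q_a$, the product of the $p_{i,1}$ along its path. A pair sent to receivers $(a,b)$, possibly with $a=b$, is counted only if its second packet arrives. Its first packet then arrives with probability $q_{a,b}$. This is the product along the path to $a$ that uses $p_{i,2}$ on the edges shared with the path to $b$, and $p_{i,1}$ on the others. Different measurements are independent.

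### B. Routes

Both kinds of measurement fit one description. A *route* $\alpha$ is a nonempty ordered list of distinct parameter indices. A packet on this route tries the indices in order. It passes index $e$ with probability $p_e$ and is otherwise dropped there. It is therefore received with probability

$$q_\alpha(\boldsymbol p)=\prod_{e\in\alpha}p_e .$$

The data consist of finitely many routes, with $s_\alpha$ packets received and $f_\alpha$ lost on route $\alpha$. We discard routes with no packets and let $\mathcal I$ be the set of indices on the remaining routes. Other parameters have no effect on the likelihood. In the tree, the indices are the pairs $(i,1)$ and $(i,2)$.

## III. LIKELIHOOD AND EM ITERATION

Up to a constant factor, the likelihood on the cube $[0,1]^{\mathcal I}$ is

$$\Lambda(\boldsymbol p)=\prod_\alpha q_\alpha^{s_\alpha}(1-q_\alpha)^{f_\alpha},$$

and we write $\ell=\log\Lambda\le 0$. Throughout, factors with exponent zero and terms with coefficient zero are omitted. The gradient of $\ell$ with respect to $\log\boldsymbol p$ has coordinates

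$$g_e(\boldsymbol p)=\sum_{\alpha\ni e}\Big(s_\alpha-f_\alpha\frac{q_\alpha}{1-q_\alpha}\Big). \tag{1}$$

This formula defines a continuous function $\boldsymbol g$ on the whole set $\{\Lambda>0\}$.

A *history* $h$ specifies the index at which each lost packet was dropped. Let $z_{e,1}(h)$ and $z_{e,0}(h)$ count the packets that pass $e$ and that are dropped at $e$. Then

$$\Lambda(\boldsymbol p)=\sum_h w_h(\boldsymbol p),\qquad w_h(\boldsymbol p)=\prod_e p_e^{z_{e,1}(h)}(1-p_e)^{z_{e,0}(h)} .$$

Given the current estimate $\boldsymbol p$, let $\mathrm E$ denote the average over histories with probabilities $w_h(\boldsymbol p)/\Lambda(\boldsymbol p)$. This is conditional expectation given the data. One EM iteration replaces $\boldsymbol p$ by $\boldsymbol p'$, where

$$S_e=\mathrm E[z_{e,1}],\qquad N_e=\mathrm E[z_{e,1}+z_{e,0}],\qquad p'_e=S_e/N_e. \tag{2}$$

This is the algorithm defined by equations (6)–(8) of [10]. (The expanded formulas (9)–(10) printed there omit the division by $1-q_\alpha$ that conditioning on a loss requires.) We start from $\boldsymbol p^{(0)}\in(0,1)^{\mathcal I}$. An interior start is also implicit in [10], since the algorithm never moves a coordinate that equals one.

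## IV. ANALYSIS OF THE ITERATION

### A. Convergence

The argument rests on three properties. The first two hold for all data. The third uses the following condition, which the Appendix removes from the final result.

> **(R)** Every index lies on a route with at least one received packet.

**1. Tangent bound.** The function $\ell$ is concave in $\log\boldsymbol p$. If $\boldsymbol p,\boldsymbol c\in(0,1]^{\mathcal I}$ have positive likelihood, then

$$\ell(\boldsymbol p)\le \ell(\boldsymbol c)+\sum_e g_e(\boldsymbol c)\log\frac{p_e}{c_e}, \tag{3}$$

with equality only if $\boldsymbol g(\boldsymbol p)=\boldsymbol g(\boldsymbol c)$.

**2. One step.** Suppose that every history has positive weight at $\boldsymbol p$. Then each $N_e$ is positive, every history has positive weight at $\boldsymbol p'$, and

$$N_e\,(p'_e-p_e)=(1-p_e)\,g_e(\boldsymbol p), \tag{4}$$

$$\ell(\boldsymbol p')-\ell(\boldsymbol p)\ge 2\sum_e N_e\,(p'_e-p_e)^2 . \tag{5}$$

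**3. Cluster points.** Assume (R). Let $\boldsymbol p^{(r)}$ be any sequence in the cube along which $\Lambda$ is bounded away from zero. Suppose that for every $e$,

- (a) $p_e^{(r+1)}-p_e^{(r)}\to0$;
- (b) $(1-p_e^{(r)})\,g_e(\boldsymbol p^{(r)})\to0$;
- (c) $\limsup_r g_e(\boldsymbol p^{(r)})\ge0$.

Then every cluster point of the sequence maximizes $\Lambda$.

*Property 1.* Route $\alpha$ contributes to $\ell$ the term

$$\varphi_\alpha(t)=s_\alpha t+f_\alpha\log(1-\exp t),\qquad t=\sum_{e\in\alpha}\log p_e .$$

The derivative $\varphi'_\alpha(t)$ is the summand in (1). It is constant if $f_\alpha=0$ and strictly decreasing otherwise. So $\varphi_\alpha$ is concave, lies below each of its tangents, and meets a tangent only where it has the same slope. Summing over $\alpha$ gives the property.

*Property 2.* Each index is reached by a packet in some history, so $N_e>0$. If a history has a pass at $e$, then $S_e>0$ and $p'_e>0$. If it has a drop at $e$, then $S_e<N_e$ and $p'_e<1$. All weights therefore remain positive.

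To obtain (4), take one packet on a route $\alpha\ni e$ and put

$$Y=\mathbf 1\{\text{it passes }e\}-p_e\,\mathbf 1\{\text{it reaches }e\}.$$

The unconditional mean of $Y$ is zero, and $Y=1-p_e$ when the packet is received. Its mean given a loss is therefore $-(1-p_e)q_\alpha/(1-q_\alpha)$. Summing the conditional means over the independent packets gives $S_e-p_eN_e=(1-p_e)g_e$, which is (4).

To obtain (5), apply Jensen's inequality to $\Lambda(\boldsymbol p')/\Lambda(\boldsymbol p)=\mathrm E[w_h(\boldsymbol p')/w_h(\boldsymbol p)]$. This gives

$$
\begin{aligned}
\ell(\boldsymbol p')-\ell(\boldsymbol p)
&\ge\sum_e N_e\Big[p'_e\log\frac{p'_e}{p_e}+(1-p'_e)\log\frac{1-p'_e}{1-p_e}\Big]\\
&=\sum_e N_e\int_{p_e}^{p'_e}\frac{p'_e-t}{t(1-t)}\,dt ,
\end{aligned}
$$

and (5) follows from $t(1-t)\le 1/4$.

*Property 3.* The sequence stays in a compact set $\{\Lambda\ge\varepsilon\}$ with $\varepsilon>0$, on which $\boldsymbol g$ is bounded and uniformly continuous. Condition (R) gives $p_e\ge\Lambda(\boldsymbol p)$, so (3) applies to any two points of positive likelihood.

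Let $\boldsymbol c$ be a cluster point and put $Z(\boldsymbol c)=\{e:c_e=1\}$. By (b), $g_e(\boldsymbol c)=0$ outside $Z(\boldsymbol c)$. Thus (3) becomes

$$\ell(\boldsymbol p)\le\ell(\boldsymbol c)+\sum_{e\in Z(\boldsymbol c)}g_e(\boldsymbol c)\log p_e\qquad\text{whenever }\Lambda(\boldsymbol p)>0. \tag{6}$$

If $\boldsymbol c$ is interior, the sum is empty and we are done. In general, since $\log p_e\le0$, it suffices to show that $g_e(\boldsymbol c)\ge0$.

Let $\tilde{\boldsymbol c}$ be another cluster point with $Z(\tilde{\boldsymbol c})=Z(\boldsymbol c)$. The sum in (6) vanishes at $\boldsymbol p=\tilde{\boldsymbol c}$, so $\ell(\tilde{\boldsymbol c})\le\ell(\boldsymbol c)$. By symmetry equality holds, and Property 1 gives $\boldsymbol g(\tilde{\boldsymbol c})=\boldsymbol g(\boldsymbol c)$. There are finitely many sets $Z$, so the bounded real sequence $g_e(\boldsymbol p^{(r)})$ has finitely many cluster values. Its increments tend to zero by (a), so every number between its lower and upper limits is a cluster value. Hence it converges. Its limit is $g_e(\boldsymbol c)$, which is nonnegative by (c). This proves the property.

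*Application to the EM iterates.* All weights are positive at $\boldsymbol p^{(0)}$, so Property 2 applies at every step. By (5), $\ell(\boldsymbol p^{(r)})$ is nondecreasing. It is also bounded above, so

$$N_e^{(r)}\big(p_e^{(r+1)}-p_e^{(r)}\big)^2\to0 .$$

If a received packet passed $e$, then $N_e^{(r)}\ge1$, which gives (a) for that index. For every index, $N_e^{(r)}$ is at most the total number of packets, so (4) gives (b).

Suppose that (c) fails for some $e$. By (1), a route through $e$ has a lost packet. Some history drops that packet at $e$, and its weight stays positive, so $1-p_e^{(r)}>0$ for all $r$. By (4), $1-p_e^{(r)}$ is eventually increasing. Both factors in (b) are then eventually bounded away from zero, a contradiction.

Under (R), Property 3 now shows that every cluster point is a global maximum. The Appendix deduces the same for all other data. By compactness of the cube, we have proved the following.

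**Theorem 1.** *For any routes and any packet counts, the log-likelihood is concave in $\log\boldsymbol p$. For every $\boldsymbol p^{(0)}\in(0,1)^{\mathcal I}$, the EM iterates are well defined, their likelihoods converge monotonically to the maximum of $\Lambda$ over $[0,1]^{\mathcal I}$, and their distance from the set of global maxima tends to zero.*

This contains [10, Theorem 1].

### B. The Set of Global Maxima

This subsection is not needed for Theorem 1. It explains why the boundary matters and recovers the companion results of [10].

Consider the full model on a tree with an internal vertex $v$, and let $\boldsymbol c\in(0,1)^{2L}$. Multiply $c_{v,1}$ and $c_{v,2}$ by $\lambda=1/\max(c_{v,1},c_{v,2})$, and divide both parameters of every edge leaving $v$ by $\lambda$. Each route through $v$ gains one factor $\lambda$ and one factor $1/\lambda$. The new point lies on the boundary and has the same route probabilities, hence the same $\Lambda$ and $\boldsymbol g$. So every interior stationary point has a stationary counterpart on the boundary, and the boundary always contains a global maximum.

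Next, fix an edge $i$ and a receiver $a$ whose path uses it. Let $\alpha$ be a pair route $(a,b)$ whose paths separate at $i$, with $b=a$ if $i=a$. Let $\beta$ be a pair route $(a,b')$ whose paths separate at the parent of $i$, or the single-packet route to $a$ if that parent is the sender. These routes differ only on edge $i$, so

$$q_\alpha\,p_{i,1}=q_\beta\,p_{i,2}. \tag{7}$$

Suppose that $\hat{\boldsymbol p},\boldsymbol p\in(0,1]^{2L}$ give the same values to all $q_a$ and $q_{a,b}$. By (7), $\hat p_{i,1}/p_{i,1}=\hat p_{i,2}/p_{i,2}$. Both $\hat p_{i,2}$ and $p_{i,2}$ lie in $[\gamma_i,1]$, where $\gamma_i$ is the largest $q_{a,a}$ among receivers whose paths use edge $i$. Hence

$$\gamma_i\,p_{i,1}\le\hat p_{i,1}\le p_{i,1}/\gamma_i .$$

These are the bounds of [10, Theorem 3], where the large-sample set of maxima is identified with the vectors that reproduce the true route probabilities.

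Finally, fix every $p_{i,2}$ at one. This deletes the indices $(i,2)$ from all routes and removes the routes $(a,a)$, so Theorem 1 still applies. Let $\boldsymbol c$ and $\tilde{\boldsymbol c}$ be maxima with positive coordinates. By concavity, $\ell$ is constant on the segment from $\log\boldsymbol c$ to $\log\tilde{\boldsymbol c}$. Since $\varphi_\alpha$ is strictly concave when $f_\alpha>0$, we have $q_\alpha(\boldsymbol c)=q_\alpha(\tilde{\boldsymbol c})$ on every route with a loss.

If every route has a receipt and a loss, then all maxima have positive coordinates, and (7), with $q_{a,a}=1$, gives $\boldsymbol c=\tilde{\boldsymbol c}$. Suppose instead that all maxima are interior and $\boldsymbol c\ne\tilde{\boldsymbol c}$. Along the line through $\log\boldsymbol c$ and $\log\tilde{\boldsymbol c}$, the terms with $f_\alpha>0$ are constant and the others are affine. So $\ell$ remains constant until the line reaches the boundary, a contradiction. We record these conclusions.

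**Theorem 2.** *Fix all $p_{i,2}=1$ and start the remaining parameters in the open cube. The EM iterates approach the set of global maxima. The maximum is unique, and the iterates converge to it, under either of these conditions:*

1. *every single-packet route, and every pair route with $a\ne b$, has a received packet and a lost packet;*
2. *no global maximum lies on the boundary.*

Theorem 2 of [10] speaks of a single maximum without stating such a condition, but some condition is necessary. Take a shared edge $1$ followed by leaf edges $2$ and $3$, and write $p_i=p_{i,1}$. Let one packet be received on each of the four routes, and let one further single packet to receiver $2$ be lost. Then

$$\Lambda=(p_1p_2)^2(1-p_1p_2)\,p_3^2,$$

which is maximized on the whole curve $p_1p_2=2/3$, $p_3=1$.

## V. EXTENSIONS AND CONCLUSIONS

From any interior start, the EM algorithm for unicast loss tomography approaches the set of global maxima. The proof needs only the tangent bound (3), the step identity (4), the gain bound (5), and the fact that a cube has finitely many faces.

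The tree plays no part in Theorem 1. The result therefore also covers several senders and arbitrary known routing, provided that measurements are independent and each success probability is a product of distinct parameters. We have not addressed the rate of convergence, or whether the iterates select a single point when the maximum is not unique.

## APPENDIX: DATA THAT DO NOT SATISFY (R)

Let $B$ be the set of indices that no received packet passed. Call a route *dead* if it meets $B$, and *live* otherwise. Without using (R), Section IV-A established (b) and (c) for every index, and (a) for every index outside $B$.

Let $\alpha$ be dead and choose $e\in\alpha\cap B$. No route through $e$ has a received packet, and $f_\alpha\ge1$, so (1) gives $g_e\le-q_\alpha\le0$. By (4), $1-p_e^{(r)}$ is nondecreasing. Therefore (b) gives

$$(1-p_e^{(0)})\,q_\alpha(\boldsymbol p^{(r)})\le\big|(1-p_e^{(r)})\,g_e(\boldsymbol p^{(r)})\big|\to0 .$$

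Thus $q_\alpha(\boldsymbol p^{(r)})\to0$ on every dead route.

Let $\Lambda^\circ$ and $\boldsymbol g^\circ$ be the likelihood and gradient formed from the live routes alone. Every route with a received packet is live, so the live routes have index set $\mathcal I\setminus B$ and satisfy (R). We have $\Lambda\le\Lambda^\circ$ everywhere. Along the iterates, $\Lambda/\Lambda^\circ\to1$ and $g_e-g_e^\circ\to0$ for $e\notin B$.

The coordinates outside $B$ therefore satisfy (a), (b) and (c) for the live data, with $\Lambda^\circ(\boldsymbol p^{(r)})\ge\Lambda(\boldsymbol p^{(0)})>0$. Property 3 gives $\Lambda^\circ(\boldsymbol p^{(r)})\to\max\Lambda^\circ$. If there are no live routes, this holds trivially with $\Lambda^\circ\equiv1$. Consequently

$$\lim_r\Lambda(\boldsymbol p^{(r)})=\max\Lambda^\circ\ge\max\Lambda ,$$

and every cluster point of the iterates maximizes $\Lambda$.
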